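# ON THE DIMENSIONS OF OPTIMAL SETS OF CONIC PROBLEMS WITH PARTLY GENERIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider primal-dual pairs of convex optimization problems in conic form in which $k$ directions of the constraint subspace and $k'$ directions of its orthogonal complement are fixed. The rest of the subspace varies, and the right-hand side and objective are arbitrary. Put $r=\max\{k-1,0\}+\max\{k'-1,0\}$. For every closed convex cone, the subspaces admitting a gap free instance whose optimal sets have dimensions at least $i\ge1$ and $j\ge1$, modulo the fixed directions, have Hausdorff codimension at least $ij-r/2$. For semi-algebraic cones the term $r/2$ can be dropped. In general it cannot. In each dimension $n\ge3$ we construct one self-dual cone, arbitrarily close to the second-order cone, for which the codimension equals $\max\{0,ij-r/2\}$ for all rational choices of the fixed directions at once. For this cone, every matrix with $m$ independent rows, $5\le m\le n-2$, four of which are rational, admits a right-hand side and an objective with multiple primal and multiple dual optimal solutions.

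**Keywords:** Conic optimization, uniqueness, nondegeneracy, Hausdorff dimension, self-concordant barriers

**AMS Subject Classification:** 90C25, 90C31, 52A20, 28A78

## 1 Introduction

Assumptions of uniqueness and nondegeneracy are commonly justified by perturbing the data. For a problem in conic form, the data are a subspace $L$, a right-hand side $b$ and an objective $c$. Pataki and Tunçel [13] showed that, for a pointed, solid, closed convex cone and a fixed $L$, almost every gap free choice of $(b,c)$ gives unique, nondegenerate, strictly complementary solutions. Thus general cones behave here as the semidefinite cone does in the theorems of Alizadeh, Haeberly and Overton [1] and Shapiro [15].

We ask how far this agreement extends when fewer data are generic. In parametric and bilevel problems, $b$ and $c$ cannot be assumed generic. Some constraints may also be part of the model and cannot be perturbed. We therefore allow all $(b,c)$, fix subspaces $U\subseteq L$ and $V\subseteq L^\perp$, and vary the rest of $L$. As in the journal version of [13], we call a property *generic* if the set where it fails has less than full Hausdorff dimension.

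Call $L$ exceptional if some gap free instance has a primal optimal set of dimension at least $i$ modulo $U$ and a dual optimal set of dimension at least $j$ modulo $V$. Here $1\le i\le\dim L/U$ and $1\le j\le\dim L^\perp/V$. For semi-algebraic cones, the exceptional subspaces have codimension at least $ij$, however many directions are fixed. We prove that the least possible codimension over all closed convex cones in $\mathbb R^n$, $n\ge3$, is

$$\max\{0,\ ij-r/2\},\qquad r:=\max\{\dim U-1,0\}+\max\{\dim V-1,0\}.$$

A single self-dual cone attains this value for all rational $U$ and $V$. For that cone, *every* $L$ with the given fixed directions is exceptional when $2ij<r$, $i<\dim L$ and $j<\dim L^\perp$. We also find the largest possible dimension of the set of right-hand sides that admit a feasible point with a given degree of degeneracy.

The closest earlier results concern flat pieces of the boundary of one convex body. The theorem of Ewald, Larman and Rogers [5] on directions of boundary segments follows from the case $\dim U=\dim L^\perp=i=j=1$, $V=\{0\}$ of our upper bound. Larman and Rogers [10] treated segments parallel to a hyperplane, and Pavlica and Zajíček [14] treated balls parallel to a fixed subspace. Other refinements are due to Zalgaller [17] and to Fu, Pokorný and Rataj [8]. Our problem involves flat pieces of a cone and of its dual simultaneously, which is the source of the product $ij$. For the semidefinite cone with no fixed directions, related sets of subspaces are the coisotropic hypersurfaces studied by Jiang and Sturmfels [9]. Without genericity, Ma and Sun [11] show that the sets of dimensions of the primal and dual solution sets of a linearly perturbed convex function can be prescribed independently.

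Our upper bound follows the cap covering strategy of [5], with dual pairs of Dikin ellipsoids in place of caps. The example uses the Cantor set mechanism of Whitney [16], which also gives the fractional exponents in Sard's theorem (see [7, §3.4]).

## 2 Notation, Definitions and Basic Results

Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$. The data $(L,b,c)$ define

$$(P)\quad\inf\{\langle c,x\rangle: x\in(L+b)\cap K\},\qquad (D)\quad\inf\{\langle s,b\rangle: s\in(L^\perp+c)\cap K^*\}.$$

A pair $(x,s)\in K\times K^*$ is *complementary* if $\langle x,s\rangle=0$. An instance is *gap free* if it has a feasible complementary pair. For feasible $x$ and $s$,

$$\langle x,s\rangle=\langle c,x\rangle+\langle s,b\rangle-\langle b,c\rangle.$$

So, in a gap free instance, a feasible pair is optimal exactly when it is complementary. We denote the optimal sets by $X^*$ and $S^*$.

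We write $B$ for the closed unit ball, $P_Z$ for the orthogonal projection onto $Z$, lin for the linear hull, and $\dim$ for Hausdorff dimension. For $x\in K$ and $s\in K^*$, put

$$D(x):=\{u: x\pm u\in K\},\qquad D^*(s):=\{w: s\pm w\in K^*\}.$$

These sets are convex and symmetric, and they contain $x$ and $s$ respectively.

Fix mutually orthogonal subspaces $U,V$ of dimensions $k,k'$. Put

$$W:=(U+V)^\perp,\qquad r:=\max\{k-1,0\}+\max\{k'-1,0\}.$$

For a subspace $\Lambda\subseteq W$, let $\Lambda^\circ:=W\cap\Lambda^\perp$. Given $p,q\ge1$ with $p+q=\dim W$, our data space is

$$\mathcal G:=\{L=U\oplus\Lambda:\ \Lambda\subseteq W,\ \dim\Lambda=p\}.$$

It is a Grassmannian of dimension $pq$, and $L^\perp=V\oplus\Lambda^\circ$. Throughout, $1\le i\le p$ and $1\le j\le q$.

**Definition 2.1** *$\mathcal B_{ij}$ is the set of $L\in\mathcal G$ for which some gap free instance $(L,b,c)$ satisfies $\dim P_WX^*\ge i$ and $\dim P_WS^*\ge j$.*

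We discard the directions in $U$ and $V$ because varying $\Lambda$ cannot remove nonuniqueness along them, even in linear programming. For example, let the constraints be $A_0x=b_0$ and $A_1x=b_1$, with all rows independent and $A_0$ fixed. Then $U=\{0\}$ and $V$ is the row space of $A_0$. The two dimensions in Definition 2.1 are those of the primal optimal set and of the set of optimal multipliers for $A_1x=b_1$.

**Definition 2.2** *A pair $(F,G)$ of nonempty convex sets is a* witness *for $L$ if*

$$\dim P_W(L\cap\operatorname{lin}F)\ge i\quad\text{and}\quad\dim P_W(L^\perp\cap\operatorname{lin}G)\ge j.$$

**Proposition 2.1** *The following are equivalent for $L\in\mathcal G$.*

1. *$L\in\mathcal B_{ij}$.*
2. *$L$ has a witness $(F,G)$ with $F\subseteq K$, $G\subseteq K^*$ and $F\perp G$.*
3. *$(D(x),D^*(s))$ is a witness for $L$ for some complementary pair $(x,s)$.*

**Proof.** Given 1, take $F=X^*$ and $G=S^*$. Given 2, take $x$ and $s$ in the relative interiors of $F$ and $G$. Then $\operatorname{lin}F\subseteq\operatorname{lin}D(x)$ and $\operatorname{lin}G\subseteq\operatorname{lin}D^*(s)$.

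Given 3, take $b=x$ and $c=s$. Every $u\in D(x)$ is orthogonal to $s$, because $\langle x\pm u,s\rangle\ge0$. Hence $x+(L\cap D(x))\subseteq X^*$, and $L\cap D(x)$ spans $L\cap\operatorname{lin}D(x)$. The same argument applies to $S^*$. □

An ordered orthonormal basis of $W$ gives coordinates

$$(\xi,\eta)=(\xi_1,\xi_2,\eta_1,\eta_2)\in\mathbb R^i\times\mathbb R^{p-i}\times\mathbb R^j\times\mathbb R^{q-j}.$$

A $q\times p$ matrix $M$ splits accordingly into blocks $M_{11},M_{12},M_{21},M_{22}$, with $M_{11}$ of size $j\times i$. Put

$$\Lambda_M:=\{(\xi,M\xi)\},\qquad\text{so that}\qquad\Lambda_M^\circ=\{(-M^T\eta,\eta)\}.$$

Fix an orthonormal basis of $W$. After reordering it, any given $\Lambda$ equals $\Lambda_M$ for some $M$ with entries in $[-1,1]$. This follows by choosing a largest minor and applying Cramer's rule. In the situation of Proposition 2.1(3), a further reordering within $\xi$ and within $\eta$ gives vectors

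$$\begin{aligned}u_t&\in L\cap\operatorname{lin}D(x), &\xi_1(P_Wu_t)&=e_t &&(t=1,\dots,i),\\ w_\tau&\in L^\perp\cap\operatorname{lin}D^*(s), &\eta_1(P_Ww_\tau)&=e_\tau &&(\tau=1,\dots,j),\end{aligned}\tag{1}$$

where $e_t$ and $e_\tau$ are standard unit vectors.

## 3 Barriers, dual ellipsoids and Whitney's construction

Let $0<\mu\le1$. For a positive definite operator $H$ on an $N$-dimensional Euclidean space, define

$$E(H):=\{u:\langle Hu,u\rangle\le\mu\},\qquad E^*(H):=E(H^{-1}).$$

Then $|\langle u,w\rangle|\le\mu$ for $u\in E(H)$ and $w\in E^*(H)$. If $a_1\ge\dots\ge a_N$ are the semi-axes of $E(H)$, those of $E^*(H)$ are the numbers $\mu/a_t$. The *weight* of $H$ is

$$\omega(H):=\prod_{t=1}^N\Big(a_t+\frac{\mu}{a_t}\Big)=\mu^{N/2}\,\frac{\det(\mathrm{Id}+H)}{\sqrt{\det H}}=\omega(H^{-1}).$$

The letter $C$ denotes constants that may change from line to line but never depend on $\mu$ or $H$.

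We use the following result of Nesterov and Nemirovskii [12, Chapter 2].

**Theorem 3.1** *Let $K$ be pointed and solid. There are a number $\vartheta$ and a $C^3$ function $f$ on $\operatorname{int}K$, with positive definite Hessian and tending to $+\infty$ at the boundary, such that the norms $\|h\|_x:=\langle f''(x)h,h\rangle^{1/2}$ have these properties.*

1. *If $t:=\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and $(1-t)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-t)^{-1}\|\cdot\|_x$.*
2. *$\langle-f'(x),x\rangle=\vartheta$.*
3. *$\|h\|_x\le\langle-f'(x),h\rangle$ for all $h\in K$.*

**Lemma 3.1** *For every closed convex cone $K$ there is a constant $C$ such that, for each $\mu\in(0,1]$, some finite family $\mathcal H$ of positive definite operators satisfies the following.*

1. *$E(H)\cup E^*(H)\subseteq CB$ for all $H\in\mathcal H$.*
2. *For each complementary pair $(x,s)\in B\times B$, some $H\in\mathcal H$ has $D(x)\cap B\subseteq CE(H)$ and $D^*(s)\cap B\subseteq CE^*(H)$.*
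3. *$\sum_{H\in\mathcal H}\omega(H)\le C$.*

**Proof.** First let $K$ be pointed and solid. For $\bar x\in\operatorname{int}K$, put $\bar s:=-\mu f'(\bar x)$ and $H_{\bar x}:=\mu f''(\bar x)$. Then $E(H_{\bar x})$ is the unit ball of $\|\cdot\|_{\bar x}$, and $E^*(H_{\bar x})$ is the ball of radius $\mu$ for the dual norm $\|\cdot\|^*_{\bar x}$. Theorem 3.1 gives

$$\bar x+E(H_{\bar x})\subseteq K,\qquad\bar s+E^*(H_{\bar x})\subseteq K^*.\tag{2}$$

In particular, $\|w\|_{\bar x}^*\le\langle w,\bar x\rangle$ for $w\in K^*$.

Consider $\Phi(\bar x):=\bar x-\bar s$, the map underlying barrier-based smoothing [3]. For each $z\in\mathbb R^n$, the function $\frac12|\cdot-z|^2+\mu f$ has a unique minimizer. Also $\Phi'(\bar x)=\mathrm{Id}+H_{\bar x}$. Thus $\Phi$ is a diffeomorphism of $\operatorname{int}K$ onto $\mathbb R^n$, and $\Omega:=\Phi^{-1}(2B)$ is compact.

If $(x,s)$ is complementary and $\Phi(\bar x)=x-s$, then $\bar x-x=\bar s-s$. Taking the inner product of these two vectors gives

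$$|\bar x-x|^2+\langle\bar x,s\rangle+\langle x,\bar s\rangle=\vartheta\mu.\tag{3}$$

All three terms on the left are nonnegative. By Moreau's decomposition, every $z\in2B$ equals $x-s$ for a complementary pair in $2B\times2B$. Hence $|\bar x|,|\bar s|\le2+\sqrt\vartheta$ on $\Omega$. Since $K$ and $K^*$ are pointed, (2) implies statement 1 for every $H_{\bar x}$ with $\bar x\in\Omega$.

For $u\in D(x)$ and $w\in D^*(s)$, identity (3) also gives

$$\begin{aligned}\|u\|_{\bar x}&\le\tfrac12\big(\|x+u\|_{\bar x}+\|x-u\|_{\bar x}\big)\le\langle x,\bar s\rangle/\mu\le\vartheta,\\ \|w\|^*_{\bar x}&\le\tfrac12\big(\|s+w\|^*_{\bar x}+\|s-w\|^*_{\bar x}\big)\le\langle\bar x,s\rangle\le\vartheta\mu.\end{aligned}\tag{4}$$

Choose a maximal disjoint family among the ellipsoids $O_{\bar x}:=\bar x+\frac18E(H_{\bar x})$, $\bar x\in\Omega$. It is finite because $\Omega$ is compact. Let $\mathcal H$ consist of the corresponding operators. Each $O_{\bar x}$ meets a chosen ellipsoid, so the norms at the two centers agree within the factor $(8/7)^2$. Statement 2 now follows from (4).

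On a chosen ellipsoid $O$ with operator $H$, we have $\frac12H\preceq\mu f''\preceq2H$. Consequently,

$$\operatorname{vol}\Phi(O)\ge2^{-n}\det(\mathrm{Id}+H)\operatorname{vol}O\ge\omega(H)/C,$$

and

$$\Phi(O)\subseteq2B+E(H)+E^*(H)\subseteq CB.$$

The sets $\Phi(O)$ are disjoint, which proves statement 3.

For general $K$, write $\mathbb R^n=Z\oplus(K\cap-K)\oplus K^\perp$ orthogonally. Apply the above to $K\cap Z$, which is pointed and solid in $Z$, and replace each $H$ by $H\oplus\mu\,\mathrm{Id}\oplus\mu^{-1}\mathrm{Id}$. This multiplies its weight by at most $2^n$. If $Z=\{0\}$, one operator suffices. □

The next lemma gives the cost of removing one fixed direction.

**Lemma 3.2** *Let $v$ be a unit vector, and let $H'$ be the compression of $H$ to $v^\perp$. Then $E(H')=E(H)\cap v^\perp$, $E^*(H')=P_{v^\perp}E^*(H)$, and*

$$\omega(H')\le\frac{\omega(H)}{\max\{\sqrt\mu,\ \max_{u\in E(H)}\langle u,v\rangle\}}.$$

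**Proof.** The first identity holds by definition, and the second follows by polarity. Put $\theta:=\langle H^{-1}v,v\rangle$, so that $\max_{E(H)}\langle\cdot,v\rangle=\sqrt{\mu\theta}$. Cramer's rule for $H$ and $\mathrm{Id}+H$ gives

$$\frac{\omega(H')}{\omega(H)}=\frac{\langle(\mathrm{Id}+H)^{-1}v,v\rangle}{\sqrt{\mu\theta}}\le\frac{\min\{1,\theta\}}{\sqrt{\mu\theta}}.$$

The last numerator is at most $1$ and at most $\sqrt\theta$. □

Now fix coordinates in $W$ and a number $R\ge1$. For an operator $H$ on $W$, let $\mathcal M(H,R)$ be the compact set of matrices $M$ with entries in $[-R,R]$ for which there exist

$$u_t\in\Lambda_M\cap RE(H),\quad\xi_1(u_t)=e_t\qquad(t\le i),$$
$$w_\tau\in\Lambda_M^\circ\cap RE^*(H),\quad\eta_1(w_\tau)=e_\tau\qquad(\tau\le j).$$

**Lemma 3.3** *If $E(H)\cup E^*(H)\subseteq RB$, then $\mathcal M(H,R)$ can be covered by at most $C\mu^{ij-pq}\omega(H)$ balls of radius $\mu$. Here $C$ depends only on $R,p,q$.*

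**Proof.** We first bound the volume. Put $d:=i+q-j$ and $N:=p+q$. Fix a value of $M_{22}$ that occurs in $\mathcal M(H,R)$.

The map $\pi(\xi,\eta):=(\xi_1,\eta_2-M_{22}\xi_2)$ has norm at most $C$ and sends $u_t$ to $(e_t,M_{21}e_t)$. So the ellipsoid $A:=\pi(RE(H))\subseteq\mathbb R^d$ has volume at most $Ca_1\cdots a_d$, and column $t$ of $M_{21}$ lies in the slice $A_t$ of $A$ over $e_t$.

The projection of $A$ to $\mathbb R^i$ contains $\Delta:=\operatorname{conv}\{\pm e_1,\dots,\pm e_i\}$. By convexity, every slice of $A$ over $\frac12(e_t+\Delta)$ contains a translate of $\frac12A_t$. Therefore $\operatorname{vol}_{q-j}A_t\le C\operatorname{vol}_dA$, where a point has $0$-dimensional volume $1$. Since all semi-axes are at most $R$, the block $M_{21}$ is confined to a set of volume at most

$$C(a_1\cdots a_d)^i\le Ca_1\cdots a_d.$$

Apply the same argument to $E^*(H)$ and the map $(\xi,\eta)\mapsto(\eta_1,-\xi_2-M_{22}^T\eta_2)\in\mathbb R^{N-d}$, which sends $w_\tau$ to $(e_\tau,M_{12}^Te_\tau)$. It confines $M_{12}$ to a set of volume at most $C\prod_{t>d}(\mu/a_t)$.

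Finally, suppose $M,M'\in\mathcal M(H,R)$ differ only in the block $M_{11}$. Taking $u_t$ for $M$ and $w'_\tau$ for $M'$, we get

$$|(M_{11}-M'_{11})_{\tau t}|=|\langle u_t,w'_\tau\rangle|\le R^2\mu.$$

Fubini's theorem now yields

$$\operatorname{vol}\mathcal M(H,R)\le C\mu^{ij}\prod_{t\le d}a_t\prod_{t>d}\frac{\mu}{a_t}\le C\mu^{ij}\omega(H).\tag{5}$$

Both $E(H)$ and $E^*(H)$ contain $(\mu/R)B$. Change $M$ by at most $\mu$, keeping the $\xi$-part of each $u_t$ and the $\eta$-part of each $w_\tau$. These vectors then move by at most $R^2\mu$. So the $\mu$-neighborhood of $\mathcal M(H,R)$ lies in $\mathcal M(H,2R^3)$. Applying (5) to the latter set bounds the size of a maximal $\mu$-separated subset of $\mathcal M(H,R)$, and proves the lemma. □

For the example we need a standard form of Whitney's construction.

**Lemma 3.4** *For each integer $\beta\ge2$ there are a bounded set $Y\subseteq\mathbb R^r$ and a map $\phi:Y\to[0,1]^{j\times i}$ with $|\phi(y)-\phi(y')|\le C_\beta|y-y'|^2$, whose image $\mathcal T_\beta$ satisfies*

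$$\dim\mathcal T_\beta=\min\Big\{ij,\ \frac{r\log\beta}{2\log2\beta}\Big\}.$$

*If $r>2ij$ and $\beta$ is large, then $\mathcal T_\beta$ is the whole cube.*

**Proof.** Choose a map

$$\sigma:\{0,2,\dots,2\beta-2\}^r\to\{0,1,\dots,4\beta^2-1\}^{j\times i}$$

that is surjective if $\beta^r\ge(2\beta)^{2ij}$ and injective otherwise. For sequences $(z_t)_{t\ge1}$ in its domain, put

$$\phi\Big(\sum_tz_t(2\beta)^{-t}\Big):=\sum_t\sigma(z_t)(2\beta)^{-2t}.$$

If two sequences first differ at index $t$, the arguments are at least $(2\beta)^{-t}$ apart. The entries of the values differ by at most $(2\beta)^{2-2t}$. This proves the inequality. The remaining claims follow from the dimension formula for self-similar sets satisfying the open set condition [6, Chapter 9] and from expansion in base $4\beta^2$. □

## 4 Main Results

We begin with the upper bound.

**Theorem 4.1** *For every closed convex cone $K$, the set $\mathcal B_{ij}$ has $\sigma$-finite Hausdorff measure of dimension $\gamma:=pq-ij+r/2$.*

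**Proof.** We use induction on the number of nonzero spaces among $U$ and $V$. For $L\in\mathcal B_{ij}$, choose $(x,s)$ as in Proposition 2.1(3), scaled into $B\times B$.

Suppose $V\ne\{0\}$ and $D(x)\subseteq V^\perp$. Consider $K\cap V^\perp$ as a cone in $V^\perp$. Its dual contains $P_{V^\perp}K^*$, and $P_{V^\perp}=P_W$ on $L^\perp$. So $(x,P_{V^\perp}s)$ satisfies Proposition 2.1(3) for this cone and the fixed spaces $U,\{0\}$. The new value of $r$ is no larger, and the induction hypothesis covers all such $L$. The case $U\ne\{0\}$, $D^*(s)\subseteq U^\perp$ is symmetric.

For each remaining $L$, there are an ordering of the basis and an integer $R\ge1$ such that:

- $L=U\oplus\Lambda_M$, where $M$ has entries in $[-1,1]$;
- the vectors in (1) satisfy $u_t\in R(D(x)\cap B)$ and $w_\tau\in R(D^*(s)\cap B)$;
- if $V\ne\{0\}$, some $u_0\in D(x)\cap B$ has $|P_Vu_0|\ge1/R$;
- if $U\ne\{0\}$, some $w_0\in D^*(s)\cap B$ has $|P_Uw_0|\ge1/R$.

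There are countably many choices, so we fix the ordering and $R$. Given $\mu$, assign to each such $L$ an operator $H\in\mathcal H$ by Lemma 3.1(2).

Let $H$ be assigned to at least one $L$. Apply Lemma 3.2 successively along an orthonormal basis of $V$ whose first vector is parallel to $P_Vu_0$. The first step multiplies the weight by at most $C$, and each later step by at most $\mu^{-1/2}$. The resulting dual ellipsoid is $P_{V^\perp}E^*(H)$. It contains $P_{V^\perp}w_0/C$, whose $U$-component is $P_Uw_0/C$.

We can therefore repeat the procedure for the inverse operator along a basis of $U$. Steps for a zero space are omitted. We obtain an operator $\tilde H$ on $W$ with

$$E(\tilde H)=P_W(E(H)\cap V^\perp),\qquad E^*(\tilde H)=P_W(E^*(H)\cap U^\perp),\qquad\omega(\tilde H)\le C\mu^{-r/2}\omega(H).$$

In particular, $\tilde H$ depends only on $H$. Since $L\subseteq V^\perp$ and $L^\perp\subseteq U^\perp$, the matrix of every $L$ assigned to $H$ lies in $\mathcal M(\tilde H,CR)$. By Lemmas 3.1 and 3.3, all the matrices under consideration are covered by at most

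$$C\mu^{ij-pq-r/2}\sum_{H\in\mathcal H}\omega(H)\le C\mu^{-\gamma}$$

balls of radius $\mu$. Letting $\mu\to0$ shows that they form a set of finite $\gamma$-dimensional measure. □

For semi-algebraic cones, including the semidefinite and second-order cones, the usual stratification argument removes the term $r/2$.

**Proposition 4.1** *If $K$ is semi-algebraic, then $\dim\mathcal B_{ij}\le pq-ij$.*

**Proof.** After scaling $x$ and $s$, we may require $u_t\in D(x)$ and $w_\tau\in D^*(s)$ in (1). For a fixed ordering, the matrices $M$ admitting such vectors form a semi-algebraic set. By semi-algebraic choice and cell decomposition [4], this set is a finite union of $C^1$ manifolds on which $x,s,u_t,w_\tau$ can be chosen as $C^1$ functions of $M$.

Take $M,M'$ in one of these manifolds. Adding the inequalities $\langle x+u_t,s'\pm w'_\tau\rangle\ge0$ and $\langle x-u_t,s'\mp w'_\tau\rangle\ge0$ gives

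$$|\eta(w'_\tau)^T(M-M')\xi(u_t)|=|\langle u_t,w'_\tau\rangle|\le\langle x,s'\rangle\le-\langle x-x',s-s'\rangle,$$

where $\xi,\eta$ refer to the projections onto $W$. The right side is of second order along any $C^1$ curve through $M$. So every tangent vector $\dot M$ satisfies the $ij$ independent equations $\eta(w_\tau)^T\dot M\xi(u_t)=0$. □

We now construct a cone that attains the bound of Theorem 4.1. It is assembled from small pieces.

**Definition 4.1** *An* $\varepsilon$-patch *at $(x_0,s_0)$ is a family of pairs of nonempty convex sets $F_y\subseteq x_0+\varepsilon B$ and $G_y\subseteq s_0+\varepsilon B$ such that $\langle x,s\rangle\ge0$ for $x\in F_y$, $s\in G_{y'}$, with equality when $y=y'$. The patch* catches *$L$ if one of its pairs is a witness for $L$.*

**Proposition 4.2** *Let $x_0\perp s_0$, and suppose neither vector is orthogonal to a nonzero space among $U,V,W$. Let $\varepsilon>0$, and let $\beta\ge2$ be an integer.*

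1. *Some $\varepsilon$-patch at $(x_0,s_0)$ catches a subset of $\mathcal G$ of dimension at least $pq-ij+\dim\mathcal T_\beta$. If $\mathcal T_\beta$ is the cube, this subset has nonempty interior.*
2. *If $\mathcal T_\beta$ is the cube, $i<k+p$ and $j<k'+q$, then some $\varepsilon$-patch at $(x_0,s_0)$ catches all of $\mathcal G$.*

**Proof.** Put $d:=i+q-j$. Call $\Lambda$ *incident* with a $d$-dimensional subspace $I\subseteq W$ if $\Lambda+I$ has codimension at least $j$ in $W$. This is equivalent to each of

$$\dim(\Lambda\cap I)\ge i,\qquad\dim(\Lambda^\circ\cap I^\circ)\ge j.\tag{6}$$

For $T\in\mathbb R^{j\times i}$, let $I_T:=\{\xi_2=0,\ \eta_1=T\xi_1\}$. Then $\Lambda_M$ is incident with $I_{M_{11}}$.

If $U=V=\{0\}$, then $r=0$ and only statement 1 applies. Choose coordinates with $x_0\in I_0$ and $s_0\in I_0^\circ$. Small balls about these points in $I_0$ and $I_0^\circ$ form a patch that catches every $\Lambda_M$ with $M_{11}=0$.

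By primal-dual symmetry, we may now assume $U\ne\{0\}$.

*Step 1: Moving the base point.* Put $h:=P_Us_0$. Put $v:=P_Vx_0$ if $V\ne\{0\}$, and $v:=P_Wx_0$ otherwise. After positive rescaling of $x_0$ and $s_0$, the vectors $v,h$ are orthonormal. Define a linear map $g$ by

$$gv=x_0,\qquad gh=h,\qquad gz=z-\langle z,s_0\rangle h\quad(z\perp v,h).$$

It induces the identity on $\mathbb Rh$, on $v^\perp/\mathbb Rh$ and on $\mathbb R^n/v^\perp$, so it is invertible. Also $g^Ts_0=h$, and $gz-z\in U$ for all $z\in V^\perp$.

Hence $g$ preserves $U$, $V^\perp$ and each $L\in\mathcal G$, while $g^{-T}$ preserves their orthogonal complements. The dimensions in Definition 2.2 are dimensions modulo $U$ and $V$. So $(F,G)\mapsto(gF,g^{-T}G)$ preserves both witnesses and inner products. Since $\varepsilon$ is arbitrary, it suffices to construct a $4\varepsilon$-patch at $(v,h)$ for each $\varepsilon\le\frac12$.

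*Step 2: A family of subspaces.* Let $Z:=(U+V)\cap\{v,h\}^\perp$. Its dimension is $r$. We choose a bounded set $Y\subseteq Z$ and $d$-dimensional subspaces $I(y)\subseteq W$, $y\in Y$, such that

$$\|P_{I(y)}-P_{I(y')}\|\le C_0|y-y'|^2.\tag{7}$$

When $V=\{0\}$, we also require each $I(y)$ to contain a point within $\varepsilon/2$ of $v$.

For statement 1, use Lemma 3.4 and put $I(y):=I_{\rho\phi(y)}$ with $\rho>0$. Inequality (7) holds because $T\mapsto P_{I_T}$ is smooth. When $V=\{0\}$, take $v$ as the first basis vector of $W$ and take $\rho$ small. Every $\Lambda_M$ with $M_{11}\in\rho\mathcal T_\beta$ is incident with some $I(y)$. These matrices form the product $\rho\mathcal T_\beta\times\mathbb R^{pq-ij}$, which has the required dimension and, when $\mathcal T_\beta$ is the cube, nonempty interior.

For statement 2 with $V\ne\{0\}$, take all $I_T$ with $T\in[-1,1]^{j\times i}$, for all orderings of one basis of $W$. Parametrize these finitely many families by translates of the set in Lemma 3.4 that lie at positive distances from one another. Then (7) holds, and every $\Lambda$ is incident with some $I(y)$.

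For statement 2 with $V=\{0\}$, we have $q>j$. Make the preceding choice in $W':=W\cap v^\perp$, with $q-1$ in place of $q$. Call the resulting spaces $I'(y)$, and put $I(y):=I'(y)+\mathbb Rv$. Given $\Lambda$, choose a $p$-dimensional $\Lambda'\subseteq W'$ containing $P_{W'}\Lambda$. For some $y$, the space $\Lambda'+I'(y)$ has codimension at least $j$ in $W'$. Since $\Lambda+I(y)\subseteq\Lambda'+I'(y)+\mathbb Rv$, the space $\Lambda$ is incident with $I(y)$.

In each case, rescale $Y$ so that $Y\subseteq\varepsilon B$. This changes only $C_0$.

*Step 3: The patch.* Put $\hat I(y):=I(y)+\mathbb Rv$ if $V\ne\{0\}$, and $\hat I(y):=I(y)$ otherwise. Take $C_0>0$ in (7), let $\delta:=\min\{\varepsilon,1/(4C_0)\}$, and define

$$\begin{aligned}F_y&:=\{u+\langle v,u\rangle(y+|y|^2h):\ u\in\hat I(y),\ |u-v|<\varepsilon\},\\ G_y&:=\{h-2y+|y|^2v+w:\ w\in I(y)^\circ,\ |w|<\delta\}.\end{aligned}\tag{8}$$

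These sets are nonempty and convex, and lie within $4\varepsilon$ of $v$ and $h$ respectively. The spaces $W+\mathbb Rv$, $Z$ and $\mathbb Rh$ are mutually orthogonal. So the inner product of a point of $F_y$ and a point of $G_{y'}$ is

$$\langle v,u\rangle|y-y'|^2+\langle u,w\rangle.$$

Here $\langle v,u\rangle\ge\frac12$. Since $P_Wu\in I(y)$ and $w\in I(y')^\circ$, inequality (7) gives

$$|\langle u,w\rangle|\le2\delta C_0|y-y'|^2\le\tfrac12|y-y'|^2.$$

Thus (8) is a patch.

Let $\Lambda$ be incident with $I(y)$, and let $L=U\oplus\Lambda$. For $u\in\Lambda\cap I(y)$, the vector $u+\langle v,u\rangle(y+|y|^2h)$ lies in $\operatorname{lin}F_y$. Its second term vanishes if $V\ne\{0\}$ and belongs to $U$ otherwise. Hence this vector lies in $L$ and projects to $u$. Also $\Lambda^\circ\cap I(y)^\circ\subseteq L^\perp\cap\operatorname{lin}G_y$. By (6), the patch catches $L$. □

For $\kappa>0$, let $Q_\kappa:=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:|z|\le\kappa t\}$. Then $Q_1$ is the second-order cone and $Q_\kappa^*=Q_{1/\kappa}$.

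**Theorem 4.2** *Let $n\ge3$ and $0<\kappa<1$. Fix any countable collection of orthogonal pairs of subspaces $(U,V)$, for instance all rational ones. There is a cone $K=K^*$ with $Q_\kappa\subseteq K\subseteq Q_{1/\kappa}$ such that, for every pair in the collection and all $p,q,i,j$ as in Section 2:*

1. *$\dim\mathcal B_{ij}=\min\{pq,\ pq-ij+r/2\}$.*
2. *If $2ij<r$, then $\mathcal B_{ij}$ has nonempty interior.*
3. *If $2ij<r$, $i<k+p$ and $j<k'+q$, then $\mathcal B_{ij}=\mathcal G$.*

**Proof.** Index by $\alpha$ the countably many choices of $(U,V,p,i,j,\beta)$ together with an applicable statement of Proposition 4.2. Choose pairwise disjoint nonempty open subsets $\Theta_\alpha$ of the unit sphere in $\mathbb R^{n-1}$, all within a cap whose points have pairwise nonnegative inner products.

Pick $\theta_\alpha\in\Theta_\alpha$ so that

$$x_\alpha:=(1,\theta_\alpha),\qquad s_\alpha:=(1,-\theta_\alpha)$$

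satisfy the hypothesis of Proposition 4.2. This only requires avoiding finitely many hyperplane sections of the sphere. We have

$$\langle x_\alpha,x_{\alpha'}\rangle=\langle s_\alpha,s_{\alpha'}\rangle\ge1,\qquad\langle x_\alpha,s_{\alpha'}\rangle=\tfrac12|\theta_\alpha-\theta_{\alpha'}|^2.$$

Since $\Theta_\alpha$ is open, there is $\lambda_\alpha\in(0,1]$ with $\langle x_\alpha,s_{\alpha'}\rangle\ge\lambda_\alpha$ for all $\alpha'\ne\alpha$.

Take the corresponding $\varepsilon_\alpha$-patch at $(x_\alpha,s_\alpha)$, with $\varepsilon_\alpha\le\lambda_\alpha/10$ so small that all its sets lie in $Q_{1/\kappa}$. Replacing base points by points of the patches changes each inner product above by at most $2(\varepsilon_\alpha+\varepsilon_{\alpha'})$. Let $\Sigma$ be the union of $Q_\kappa$ and all sets of all patches. These estimates and Definition 4.1 show that any two points of $\Sigma$ have nonnegative inner product.

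We finish with the extension argument for self-dual cones (see Barker and Foran [2]). By Zorn's lemma, $\Sigma$ lies in a maximal set $K$ with pairwise nonnegative inner products. Then $K\subseteq K^*$. Any point of $K^*$ could be added to $K$, so $K=K^*$. In particular, $K$ is a closed, pointed, solid convex cone. From $Q_\kappa\subseteq K$ we get $K\subseteq Q_{1/\kappa}$.

By Proposition 2.1, every subspace caught by a patch belongs to the corresponding $\mathcal B_{ij}$. Statements 2 and 3 follow by taking $\beta$ large. Since $\dim\mathcal T_\beta\to\min\{ij,r/2\}$, we also obtain the lower bound in statement 1. Theorem 4.1 supplies the upper bound. □

For fixed equations, take $U=\{0\}$, let $V$ be the span of the fixed rows, and apply statement 3.

**Corollary 4.1** *Let $K$ be the cone of Theorem 4.2 for all rational pairs. Let $A$ be an $m\times n$ matrix of rank $m$, and let $i,j\ge1$ satisfy $2ij+2+j\le m<n-i$. If $2ij+2$ rows of $A$ are rational, then some gap free instance with $L=\ker A$ has $\dim X^*\ge i$ and $\dim S^*\ge j$.*

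Thus four rational rows suffice for nonuniqueness on both sides when $5\le m\le n-2$, however the other rows are chosen.

We next fix $L$ entirely and vary only $b$. Let $x$ be feasible, and let $F$ be its minimal face, with conjugate face $F^\triangle=K^*\cap x^\perp$. In [13], $x$ is called nondegenerate if $L^\perp\cap\operatorname{lin}F^\triangle=\{0\}$. Let $\mathcal R_j(L)$ be the set of $b\in L^\perp$ for which some feasible point has $\dim(L^\perp\cap\operatorname{lin}F^\triangle)\ge j$.

**Corollary 4.2** *Let $\ell:=\dim L\ge1$, $m:=n-\ell$ and $1\le j<m$. For every closed convex cone,*

$$\dim\mathcal R_j(L)\le\min\Big\{m,\ m-j+\frac{\ell-1}{2}\Big\}.$$

*For the cone of Corollary 4.1, equality holds for every rational $L$, and $\mathcal R_j(L)$ then has nonempty interior in $L^\perp$ if $\ell\ge2j+2$. For semi-algebraic cones, $\dim\mathcal R_j(L)\le m-j$.*

**Proof.** Take $U=L$, $V=\{0\}$, $p=i=1$ and $q=m-1$, so that $r=\ell-1$. Let $0\ne b\in\mathcal R_j(L)$, with corresponding feasible point $x$. A vector of $L^\perp\cap\operatorname{lin}F^\triangle$ is orthogonal to $x$, and hence to $b$. So $(\{x\},F^\triangle)$ is a witness for $L+\mathbb Rb$. Theorem 4.1 and Proposition 4.1 bound the dimension of the set of such lines $\mathbb Rb$. Adding one gives both upper bounds.

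For the lower bound, use the patch from Proposition 4.2(1). Here $P_Wg=P_W$. Hence, up to a fixed positive factor, the projections of the sets $gF_y\subseteq K$ contain all vectors

$$b=t\,(1,T,\eta_2),\qquad T\in\rho\mathcal T_\beta,$$

with $t$ near $1$ and $\eta_2\in\mathbb R^{m-1-j}$ near $0$. The conjugate face at any point of $gF_y$ contains $g^{-T}G_y$. Its linear hull therefore contains the $j$-dimensional subspace $g^{-T}I(y)^\circ$ of $L^\perp$.

So these vectors $b$ belong to $\mathcal R_j(L)$. They form a set of dimension $m-j+\dim\mathcal T_\beta$, with nonempty interior when $\mathcal T_\beta$ is the cube. Let $\beta\to\infty$. □

Taking $j=1$ and $m\ge2$, we see that nondegeneracy of *all* feasible points is generic in $b$ for every cone exactly when $\ell\le2$. For $\ell\ge4$ it can fail on an open set. For semidefinite programs it is generic for every $\ell$.

**Remark 4.1** *By Theorem 4.1, for every closed convex cone and almost every $L\in\mathcal G$, all gap free instances satisfy*

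$$\dim P_WX^*\cdot\dim P_WS^*\le r/2.$$

*By Theorem 4.2, every allowed pair $(i,j)$ with $ij<r/2$ can be attained or exceeded on an open set of subspaces.*

**Remark 4.2** *When $2ij=r$, the set $\mathcal B_{ij}$ can have full Hausdorff dimension, so genericity in our sense fails. We do not determine whether it can have positive measure in this borderline case. Facial exposedness is not assumed in Theorem 4.1, and it is not asserted for the cone of Theorem 4.2.*
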